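# Sharp limits on the value of data pooling in condition-based maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be saved by pooling the data of systems that deteriorate according to Poisson processes with a common unknown rate. Let $\rho$ be the ratio of corrective to preventive replacement cost. Over arbitrary priors, the supremum of the factor by which pooling reduces the optimal cost is exactly $\rho$. Over the customary Gamma priors it is $\rho^{3-2\sqrt2}$, up to powers of $\log\rho$. The lower bound on the pooled cost holds for every fleet size, lifespan and failure threshold, and two-period examples attain its exponent. We also show that an instance with a reported saving of 89.2% admits a saving of less than 20%.

**Keywords:** condition-based maintenance, data pooling, Bayesian learning, value of information, worst-case analysis

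## 1. Introduction

When a new type of capital good enters service, little is known about how quickly its components wear. A service provider that maintains several such systems can combine their sensor data and learn faster. This takes investment in data infrastructure and the consent of the systems' owners, so the provider will want to know how large the return can be.

Drent, Drent and van Houtum [1] introduced a model in which this return can be quantified. Their $N$ systems deteriorate according to Poisson processes whose common rate has a Gamma prior. They decompose the fleet problem by system, prove that control limit policies are optimal, and compute the percentage of cost saved by pooling. In their test bed the savings grow with the uncertainty about the rate and with the ratio $\rho$ of corrective to preventive cost, and reach 89.2% at $\rho=20$. We ask how far such savings can be pushed. An elementary argument shows that pooling cannot reduce cost by a factor larger than $\rho$. We show that under a Gamma prior the true limit is about $\rho^{0.17}$.

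Earlier evidence on this question is mostly numerical. Dursun et al. [2] find savings of up to 14% from pooling in time-based maintenance, and Deprez et al. [3] pool data across machine profiles to choose maintenance intervals. In models where each component has its own unknown parameters, Verleijsdonk et al. [4] observe that knowing these parameters saves little. Moradi et al. [5] prove for such a model that the long-run regret against an informed oracle vanishes when the threshold and the costs grow proportionally. Their regime keeps $\rho$ fixed and does not cover finite lifespans.

Our question is close in spirit to prophet inequalities [6], although our benchmark knows only the rate and not the future. The analysis uses Chernoff's exponential bounds for Bayes risks [7]. We know of no earlier bound that improves on the order $\rho$ uniformly over the model of [1].

We make four contributions.

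1. We prove that under any Gamma prior, pooling reduces the optimal cost by a factor of at most $\rho^{\kappa}$ times a power of $\log\rho$, where $\kappa=3-2\sqrt2\approx0.1716$.
2. We construct instances showing that $\kappa$ cannot be lowered. With arbitrary priors the supremum of the factor is $\rho$, already for two systems.
3. We show that the factor is $O(\log\rho)$ under a Gamma prior whenever the expected cost over the lifespan is at least that of one preventive replacement.
4. We give an explicit bound showing that the two largest savings highlighted in [1] cannot occur in a common-rate model. The maximum of 89.2% must be below 20%, and the average of 56.9% must be below 35%.

Section 2 describes the model. Section 3 proves the lower bound on the pooled cost, and Section 4 constructs the matching instances. Section 5 revisits the numerical study of [1], and Section 6 concludes.

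## 2. Model description

We use the model of [1, Section 2]. A rate $\Lambda>0$ is drawn from a known prior. Given $\Lambda$, each of $N$ systems receives shocks according to an independent Poisson process with rate $\Lambda$, and the number of shocks in each period is observed. The deterioration level of a component is the number of shocks since its installation. The component has failed once this level is at least $\xi\in\{1,2,\dots\}$.

Every system starts with a new component. At each epoch $t=0,\dots,T-1$, a failed component must be replaced at cost $c_u$, and a working one may be replaced at cost $c_p<c_u$. A component found failed at epoch $T$ also costs $c_u$.

Costs are additive and replacements do not affect the data, so each system can be optimized separately (cf. [1, Theorem 1]). We therefore fix one system and normalize $c_p=1$ and $c_u=\rho$. Let $Z_t$ be its number of shocks in $(t-1,t]$, and let $S_t=Z_1+\dots+Z_t$.

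Let $\mathcal F^N_t$ denote the data of $N$ systems up to epoch $t$, and let $V^N$ be the minimal expected cost of the fixed system over policies that use these data. We write $N=\infty$ for an *oracle* that also knows $\Lambda$. Then $V^\infty\le V^N\le V^1$. We study the factor $V^1/V^N$, which determines the percentage saving $\Delta=100(1-V^N/V^1)$ used in [1].

The probability that the first component, if never replaced, has failed by the next epoch is
$$h^N_t=\mathbb P(S_{t+1}\ge\xi\mid\mathcal F^N_t).$$
Our first result collects costs that no policy can avoid.

**Lemma 1.** *For every prior:*

*(i) $V^\infty\ge\rho T\,\mathbb P(Z_1\ge\xi)$.*

*(ii) $V^N\ge\mathbb E\min(1,\rho h^N_t)\ge\mathbb P(S_{t+1}\ge\xi)$ for all $t<T$ and $N\le\infty$.*

*(iii) $\mathbb E\big[\mathbf 1_A\sum_{t=1}^T\min(Z_t/\xi,1)\big]\le2V^\infty+\mathbb P(A)$ for every event $A$.*

*Proof.* See Appendix A.1. ∎

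Without an assumption on the prior, the worst case is simple.

**Proposition 1.** *Fix $\rho>1$ and $2\le N\le\infty$. The supremum of $V^1/V^N$ over all priors, $\xi$ and $T$ equals $\rho$.*

*Proof.* See Appendix A.2. ∎

The extremal prior hides a rare high rate among the fluctuations of a common low rate. One system cannot tell the two apart, whereas two systems can.

From now on the prior is Gamma with shape $\alpha>0$ and rate $\beta>0$, as in [1]. Given $\mathcal F^1_t$, the rate is then Gamma with shape $\alpha+S_t$, rate $\beta+t$ and mean $\mu_t=(\alpha+S_t)/(\beta+t)$. If $S_t\ge1$, the shape exceeds one, and the Paley–Zygmund inequality gives
$$\mathbb P(\Lambda\ge\mu_t/2\mid\mathcal F^1_t)\ge1/8.\tag{1}$$
We assume $\rho\ge3$ and write $L=\log\rho$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. A lower bound on the pooled cost

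To bound the pooled cost from below, we construct a policy that uses no pooled data and compare it with the oracle. We first show that only the first component needs care.

An *alarm rule* is an $(\mathcal F^1_t)$-stopping time $\sigma\in\{1,\dots,T\}$ with $S_\sigma\ge1$ on $\{\sigma<T\}$. Its cost is
$$U(\sigma)=\mathbb P(\sigma<T)+\rho\,\mathbb P(S_\sigma\ge\xi).$$

**Proposition 2.** *Every alarm rule satisfies $V^1\le CL\,(U(\sigma)+V^\infty)$. In particular, $V^1\le CL\,(1+V^N)$ for every $N$.*

*Proof.* See Appendix A.3. ∎

Thus $V^1/V^N=O(\log\rho)$ when $V^N\ge1$. Larger factors can occur only for components that are rarely replaced.

The next step compares the two information levels at a single epoch. It rests on the following inequality, in which $\kappa=3-2\sqrt2$ arises as $\max_{0\le s\le1}\{2s/(1+s)-s\}$.

**Lemma 2.** *Let $0<s\le1$, $u>0$, $d=s(e^{u/s}-1)$ and $B\ge d+e^u$. Put $s'=\min(1,s+\kappa)$. Then*
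$$e^{u/s'}-1\le B\big[1-(1-d/B)^{1/s'}\big].$$

*Proof.* See Appendix A.4. ∎

**Proposition 3.** *For every $t\ge1$,*
$$\mathbb E\big[\min(1,\rho h^1_t);\,S_t\ge1\big]\le CL^6\rho^\kappa\,\mathbb E\min(1,\rho h^\infty_t).$$

*Proof.* See Appendix A.5. ∎

Summing Proposition 3 over all epochs would lose a factor $T$. The proof of our main result avoids this by using it at only $O(L^8)$ epochs.

**Theorem 1.** *For every Gamma prior and all $\xi$, $T$ and $N\le\infty$,*
$$V^N\ \ge\ \frac{c\,V^1}{\rho^{\,3-2\sqrt2}\,(\log\rho)^{15}}.$$

*Proof.* By Proposition 1 we may assume that $L$ exceeds any given constant. By Proposition 2 it suffices to find an alarm rule with $U(\sigma)\le CL^{14}\rho^\kappa V^\infty$. We specify several alarms and let $\sigma$ be the first epoch at which one sounds, or $T$ if none does.

Let $\tau$ be the time of the $\xi$-th shock. Then
$$U(\sigma)=\mathbb P(\text{some alarm})+\rho\sum_{t=0}^{T-1}\mathbb P\big(\tau\in(t,t+1],\ \sigma>t\big).\tag{2}$$
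Failures with $S_t=0$ contribute at most $V^\infty$ by Lemma 1(i), and we disregard them below. Lemma 1(ii) gives $\mathbb P(\tau\le T)\le V^\infty$.

Given $\tau$, the earlier $\xi-1$ shocks are independent and uniform on $(0,\tau)$. A union bound therefore yields, for integers $t,j\ge1$,
$$\mathbb P\big(S_t<\xi-j\mid\tau\in(t,t+1]\big)\le\frac{(\xi/t)^j}{j!}.\tag{3}$$

Put $M=L^6$ and $D=\lceil L^8\rceil$. Let $t_1$ be the largest integer in $[0,\min(T,M\xi)]$ with $(\alpha+\xi)t_1/(\beta+t_1)\le\xi/2$. Call an epoch $t\in\{1,\dots,T-1\}$ *late* if $t\ge M\xi$. An epoch that is not late is *critical* if it lies within distance $D$ of $0$, $t_1$ or $T$. Each remaining epoch is *early* if $t<t_1$ and *intermediate* if $t>t_1$.

*Critical epochs.* Sound an alarm if $S_t\ge1$ and $\rho h^1_t\ge1$. Such an epoch contributes at most $\mathbb E[\min(1,\rho h^1_t);S_t\ge1]$ to (2). There are $O(D)$ critical epochs, so by Proposition 3 and Lemma 1(ii) they contribute at most $CL^{14}\rho^\kappa V^\infty$.

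*Early epochs.* Sound no alarm. If early epochs exist, then $\xi\ge t_1/M>L^2$. The density of $\tau$ is proportional to $y^{\xi-1}(\beta+y)^{-\alpha-\xi}$. On $(0,t_1]$ its logarithmic derivative is
$$\frac{\xi-1}{y}-\frac{\alpha+\xi}{\beta+y}\ge\frac{\xi}{4y}\ge\frac1{4M}.$$
The contribution of these epochs is therefore at most
$$\rho\,\mathbb P(\tau\le t_1-D)\le\rho e^{-D/(4M)}\,\mathbb P(\tau\le t_1)\le V^\infty.$$

*Intermediate epochs.* Sound an alarm if $S_t\ge\xi-j_t$, where $j_t=\lceil8\xi/t+L\rceil$. By (3), a failure is missed with conditional probability at most $(e/8)^{j_t}\le1/\rho$. Missed failures thus contribute at most $V^\infty$.

Since $D<t<M\xi$, we have $j_t\le\xi/2$ and $j_t\le D\xi/(16t)$. At an alarm, $t>t_1$ then implies $\mu_t\ge\xi/(4t)$. By (1), $D\Lambda\ge2j_t$ with conditional probability at least $1/8$. In that case Chebyshev's inequality shows that the next $D$ periods bring at least $j_t$ shocks with probability at least $1/2$. Apply this at the first intermediate alarm and recall that $t+D\le T$. The probability that any intermediate alarm sounds is then at most $16\,\mathbb P(\tau\le T)\le16V^\infty$.

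*Late epochs.* Let $\bar j=\lceil L/(6\log L)\rceil$, so that $M^{-\bar j}\le1/\rho$. By (3), failures from levels below $\xi-\bar j$ contribute at most $V^\infty$.

Now fix $1\le j\le\min(\bar j,\xi-1)$. Let $\nu$ be the first late epoch with $S_\nu=\xi-j$, or $T$ if there is none. On $\{\nu<T\}$, define
$$\psi(\lambda)=\mathbb P_\lambda(Z_1\ge j)\sum_{i=0}^{T-\nu-1}e^{-i\lambda}=\mathbb P_\lambda(Z_1\ge j\mid Z_1\ge1)\big(1-e^{-(T-\nu)\lambda}\big).$$
This is the probability, given $\Lambda=\lambda$, of failing directly from level $\xi-j$ by epoch $T$. Sound an alarm at $\nu$ if $\rho\,\mathbb E[\psi(\Lambda)\mid\mathcal F^1_\nu]\ge1$.

The second expression shows that $\psi$ is increasing. The first, together with $\mathbb P_\lambda(Z_1\ge j)=\int_0^\lambda y^{j-1}e^{-y}dy/(j-1)!$, shows that $\psi(v\lambda)\le v^j\psi(\lambda)$ for $v\ge1$. Moreover, $\mathbb E[(2\Lambda/\mu_\nu)^j\mid\mathcal F^1_\nu]\le2^jj!\le L^{\bar j}\le L\rho^{1/6}$. Using (1), we obtain
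$$\min\big(1,\rho\,\mathbb E[\psi(\Lambda)\mid\mathcal F^1_\nu]\big)\le2L\rho^{1/6}\min\big(1,\rho\psi(\mu_\nu/2)\big)\le16L\rho^{1/6}\,\mathbb E\big[\min(1,\rho\psi(\Lambda))\mid\mathcal F^1_\nu\big].\tag{4}$$
The expectation of the left side over $\{\nu<T\}$ bounds the contribution of this level to (2).

We claim that on $\{\nu<T\}$ the oracle's expected cost, given $\Lambda$ and the history up to $\nu$, is at least $\min(1,\rho\psi(\Lambda))$. This is clear if it has already made a replacement. It is also clear if it never replaces the component while the level stays at $\xi-j$. Otherwise, taking its policy to be deterministic, it replaces after some number $n$ of shock-free periods. It then pays at least
$$e^{-n\Lambda}+(1-e^{-n\Lambda})\,\rho\,\mathbb P_\Lambda(Z_1\ge j\mid Z_1\ge1)\ge\min(1,\rho\psi(\Lambda)).$$
This proves the claim. By (4), the at most $\bar j$ levels together contribute at most $16L^2\rho^{1/6}V^\infty$.

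Since $1/6<\kappa$, adding the four contributions completes the proof. ∎

**Remark 1.** The theorem holds for $N=\infty$. It therefore limits the value of any additional information about the rate, including test data and expert knowledge. It also holds for the total cost of a fleet with different costs and thresholds, with $\rho$ the largest cost ratio in the fleet.

## 4. Extremal instances

We now show that the exponent in Theorem 1 is optimal. Let $\bar\Phi$ be the standard normal tail function, and define $x>0$ by $\bar\Phi(x)=1/\rho$. For $1\le N\le\infty$, put
$$r_N=1+\frac1N,\qquad\kappa_N=\frac{\sqrt2-\sqrt{r_N}}{\sqrt2+\sqrt{r_N}}.$$

**Theorem 2.** *Fix $\rho$, $N$ and $b>0$. Let $T=2$, $\xi=2n$, $\alpha=1$ and $\beta=2b/\sqrt n$. Then*
$$\lim_{n\to\infty}\frac{V^1}{V^N}=\frac{\bar\Phi(x-b\sqrt2)}{\bar\Phi(x-b\sqrt{r_N})}.$$
*For $b=x/(\sqrt2+\sqrt{r_N})$, this limit is at least $c\,(\rho/\sqrt{\log\rho})^{\kappa_N}$.*

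*Proof.* See Appendix A.6. ∎

We have $\kappa_2=7-4\sqrt3\approx0.072$ and $\kappa_N=\kappa-O(1/N)$. Taking the supremum over Gamma priors, $\xi$, $T$ and $N$, Theorems 1 and 2 give
$$\sup\frac{V^1}{V^N}=\rho^{\,3-2\sqrt2+o(1)}\qquad(\rho\to\infty).$$
A fleet of about $\log\rho$ systems is enough to reach this exponent. For $\rho=20$, the choice $b=1.2$ and a large fleet give a limiting saving of about 37%.

The exponent has a heuristic explanation. After one period, an isolated system predicts its next increment with twice the oracle's variance. In units of the oracle's standard deviation, it therefore needs a safety margin of $\sqrt2\,x$, whereas the oracle needs $x\approx\sqrt{2\log\rho}$. At the level where the isolated system starts to replace, the oracle does so only if $\Lambda$ exceeds its posterior mean by $(\sqrt2-1)x$. This has probability about $\rho^{-(\sqrt2-1)^2}=\rho^{-\kappa}$.

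## 5. An application to the reported savings

The logarithmic factor makes Theorem 1 uninformative at the cost ratios $\rho\le20$ of the test bed in [1]. For its most uncertain priors, the following explicit bound is effective.

**Proposition 4.** *Let $q=1/(1+\beta)$ and $\xi\ge2$. For all $T$ and $N\le\infty$,*
$$\Delta\le\frac{100}{1+\rho\,\omega},\qquad\text{where}\quad\omega=\frac{-\log(1-q)}{\sum_{k=1}^{\xi-1}q^k/k}-1.$$

*Proof.* See Appendix A.7. ∎

Under a very diffuse prior, much of the cost comes from rates at which a new component fails within one period. No data can prevent those failures.

Table 1 evaluates the bound for all instances of [1] in which $\Lambda$ has coefficient of variation 4. These have $\alpha=1/16$, $\beta=\alpha/\mathbb E\Lambda$, $c_u=10$ and $c_p\in\{0.5,1,1.5\}$.

**Table 1.** Upper bounds on $\Delta$ for every $N$ and $T$. The value of $\omega$ is rounded down and the bounds are rounded up.

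| $\mathbb E\Lambda$ | $\xi$ | $\omega$ | $\rho=20$ | $\rho=10$ | $\rho=20/3$ |
|---|---|---|---|---|---|
| 0.5 | 7 | 0.176 | 22.2 | 36.3 | 46.1 |
| 0.5 | 10 | 0.089 | 36.0 | 53.0 | 62.8 |
| 0.75 | 7 | 0.263 | 16.0 | 27.6 | 36.4 |
| 0.75 | 10 | 0.149 | 25.2 | 40.2 | 50.2 |
| 1 | 7 | 0.335 | 13.0 | 23.0 | 31.0 |
| 1 | 10 | 0.202 | 19.9 | 33.2 | 42.7 |

Comparing with [1, Table 2] leads to two observations.

1. The maximum of 89.2% is reported for $\mathbb E\Lambda=1$, $\xi=10$, $\rho=20$, $T=90$ and $N=20$. The saving in that instance is at most 19.9%.
2. The average reported over these instances at $N=20$ is 56.9%. The average of our upper bounds is below 35%.

The recursion solved in [1] differs from the model described there. Its Equation (4) treats the next increments of the $N$ systems as independent given the data. With a common rate they are independent only given $\Lambda$, and any two have conditional covariance $\operatorname{Var}(\Lambda\mid\mathcal F^N_t)>0$. The problem still decomposes by system, but the transition law of the pooled shock count is different when $N\ge2$. We have not rerun the computations of [1] and do not claim that this accounts for the entire discrepancy.

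## 6. Conclusion

Under a Gamma prior, the largest factor by which data pooling can reduce maintenance cost is $\rho^{3-2\sqrt2}$, up to powers of $\log\rho$. Under arbitrary priors it is $\rho$. The conjugate prior, usually chosen for convenience, thus strongly limits the value that a model can assign to shared data.

Two questions remain open. For a fixed fleet size $N$, we have shown only that the exponent lies between $\kappa_N$ and $\kappa$, and we expect $\kappa_N$ to be correct. We also do not know whether $V^1\le\rho^\kappa V^N$ holds without any further factor. That inequality would cap the saving at about 40% for $\rho=20$, close to the 37% of Section 4.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

(i) Every period with $Z_t\ge\xi$ causes a failure.

(ii) Condition on $\mathcal F^N_t$. If a replacement has been made by epoch $t$, the cost is at least 1. Otherwise the first component is found failed at epoch $t+1$ with probability $h^N_t$. The second inequality follows from $\min(1,\rho h)\ge h$ for $h\in[0,1]$.

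(iii) Let $R$ be the number of replacements made by the oracle, counting a terminal failure, so that $\mathbb ER\le V^\infty$. Each replaced component had level below $\xi$ before its last period, so it contributes at most 2 to the sum. A final working component contributes at most 1. The sum is thus at most $2R+1$. ∎

### A.2. Proof of Proposition 1

Suppose that the policy that replaces only upon failure installs a component at epoch $t$ and finds it failed at epoch $t'$. Then at least $\xi$ shocks arrive in $(t,t']$, so every policy pays at least 1 at some epoch in $(t,t']$. Hence $V^1\le\rho V^\infty$.

For the converse, take $T=2$ and $\xi=5n$. Let $\Lambda=3n$ with probability $w=1/(2e\rho\,(4n)!)$, and $\Lambda=1$ otherwise. For $k\le4n$ we have $\mathbb P(Z_1=k)\ge(1-w)/(e\,k!)\ge\rho w$. Lemma 1(ii) gives
$$V^1\ge\sum_{k\le4n}\min\big\{\mathbb P(Z_1=k),\ \rho\,\mathbb P(Z_1=k,S_2\ge\xi)\big\}\ge\rho w\,\mathbb P(Z_1\le4n,S_2\ge5n\mid\Lambda=3n).$$
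The right side is $\rho w(1-o(1))$ as $n\to\infty$.

With two systems, replace at epoch 1 exactly when the two first-period increments sum to at least $\xi$. Given $\Lambda=3n$, this costs $1+o(1)$. Given $\Lambda=1$, it costs at most $4\rho\,2^{5n}/(5n)!=o(w)$. Hence $V^N\le V^2\le w(1+o(1))$. ∎

### A.3. Proof of Proposition 2

Let $\sigma'$ be the earlier of $\sigma$ and the first epoch with $S_t\ge\xi$, and let $A=\{\sigma'<T\}$. Keep the first component until $\sigma'$. Both its expected cost and $\mathbb P(A)$ are at most $U(\sigma)$. At each later epoch $t<T$, replace if the level is at least $\xi/(10L)$ or if $\mu_t\ge\xi/20$.

Put $Y_t=\min(Z_t/\xi,1)$ and $m_t=\mathbb E[Y_{t+1}\mid\mathcal F^1_t]$. For $\sigma'\le t<T$, the posterior has shape $a\ge1$ and rate $B\ge1$. Using $Y_{t+1}\ge1-e^{-Z_{t+1}/\xi}$, the bound $1-e^{-1/\xi}\ge1/(2\xi)$, and Bernoulli's inequality, we get
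$$m_t\ge1-\Big(1+\frac1{2\xi B}\Big)^{-a}\ge\frac{\mu_t}{2\xi+\mu_t}.$$
At most $10L\sum_tY_t$ replacements are triggered by the level. Whenever one is triggered by $\mu_t$, we have $1\le41m_t$.

Failures with $Z_{t+1}\ge\xi$ cost at most $V^\infty$ by Lemma 1(i). Any other failure of a later component requires that a positive level was left in place at epoch $t$. In that case $\xi>10L$, $\mu_t<\xi/20$, and failure requires $Z_{t+1}\ge\xi/2$. Now $\mathbb E[(3/2)^{Z_{t+1}}\mid\mathcal F^1_t]=(1-1/(2B))^{-a}\le e^{\mu_t}$. Markov's inequality for $(3/2)^{Z_{t+1}}-1$ bounds the conditional expected cost of such a failure by
$$\rho\,\frac{e^{\mu_t}-1}{e^{\xi/5}-1}\le2\mu_te^{-\xi/20}\le Cm_t.$$

Altogether, $V^1\le U(\sigma)+V^\infty+CL\,\mathbb E[\mathbf 1_A\sum_tY_t]$, and Lemma 1(iii) gives the first claim. For the second, let $\sigma$ be the first epoch with $S_t\ge1$, or $T$ if there is none. Then $U(\sigma)\le1+V^\infty$ by Lemma 1(i). ∎

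### A.4. Proof of Lemma 2

Put $p=1/s$ and $q=1/s'$. Since $s'\ge2s/(1+s)$, we have $p\ge2q-1$. The right side of the claim is
$$\Psi(B,d)=q\int_0^d(1-y/B)^{q-1}dy,$$
which is non-decreasing in $B$ and in $d\le B$. We may thus take $B=d+e^u$.

We use repeatedly that $\sinh(y)/y$ is increasing for $y>0$. First,
$$d=\frac{2e^{up/2}\sinh(up/2)}p\ge e^{u(p-1)/2}(e^u-1)\ge e^{uq}-e^{u(q-1)}=:d_0.$$
If $B\ge e^{uq}$, then $\Psi(B,d)\ge\Psi(e^{uq},d_0)=e^{uq}-1$, as required. This covers $q\le2$, because then $d_0+e^u\ge e^{uq}$.

It remains to treat $q>2$ and $B=e^{ub}$ with $b<q$. Here $d\ge d_0$ implies $b>2$. Put
$$w=b-2,\quad z=q-2,\quad y_1=q-b,\quad y_2=bq-b-q,\quad X=\frac{y_2-y_1}{y_2+y_1}=\frac{qw}{bz}\in(0,1).$$
The claim reads $e^{uq}-e^{ub}\le1-e^{-uy_2}$, or equivalently $e^{ubq/2}\le\sinh(uy_2/2)/\sinh(uy_1/2)$. The last ratio is at least $y_2/y_1$, so it suffices to show that
$$ubq/2\le2\operatorname{artanh}X.$$

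The definition of $b$ gives
$$2e^{u(b+1)/2}\sinh\frac{u(b-1)}2=d\ge\frac{2e^{up/2}}{b-1}\sinh\frac{u(b-1)}2.$$
Hence $u\le2\log(1+w)/(p-3-w)$, where the denominator is positive because $p\ge2q-1$. It is therefore enough to prove
$$p\ge3+w+z\cdot\frac{(2+w)^2\log(1+w)}{2w}\cdot\frac X{\operatorname{artanh}X}.\tag{A.1}$$

We bound the two fractions in turn. Differentiation shows that $\log(1+w)\le w(6+w)/(6+4w)$, so the first is at most $2+w+w^2/6$. The second is at most $\gamma(X)=1-X^2/3-4X^4/45$, because the power series of $\gamma(X)\operatorname{artanh}(X)/X$ has constant term 1 and non-negative coefficients.

On $[0,1]$, the concave function $X+2\gamma(X)$ is at most $2.35$, as its tangent at $X=5/8$ shows. The function $X\gamma(X)$ is largest at $X^2=3/4$, where it is below $0.61$. Since $w\le zX$, the right side of (A.1) is at most
$$3+z\big(X+2\gamma(X)\big)+z^2X\gamma(X)+\tfrac16z^3X^2\gamma(X)\le3+2.35z+0.61z^2+0.11z^3.$$

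On the other hand, $s=s'-\kappa>0$, so
$$p=\frac2{1-2\kappa}+\frac z{(1-2\kappa)^2}\sum_{i\ge0}\Big(\frac{\kappa z}{1-2\kappa}\Big)^i\ge3.044+2.317z+0.605z^2+0.158z^3.$$
The difference of the two polynomials is $0.044-0.033z-0.005z^2+0.048z^3$. Its constant term exceeds the negative terms for $z\le1$, and its cubic term does so for $z\ge1$. This proves (A.1). ∎

### A.5. Proof of Proposition 3

The left side is at most $\rho\,\mathbb P(S_{t+1}\ge\xi)\le\rho\,\mathbb E\min(1,\rho h_t^\infty)$, so we may assume that $L$ is large. For integers $k\ge1$, write
$$p_k=\mathbb P(S_t=k),\qquad A_N(k)=\mathbb E[\min(1,\rho h^N_t)\mid S_t=k]\quad(N=1,\infty).$$
We must compare $\sum_kp_kA_1(k)$ with $\sum_kp_kA_\infty(k)$. The terms with $k\ge\xi$ coincide.

**Step 1: Gamma tails.** Let $\pi(a,y)=a\log(a/y)-a+y$, which is jointly convex. If $X$ is Gamma with shape $a\ge1$ and rate 1, then for all $y>0$,
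$$\min\{\mathbb P(X\ge y),\mathbb P(X\le y)\}\ge\frac{c\,e^{-\pi(a,y)}}{1+\pi(a,y)}.\tag{A.2}$$
Indeed, by Stirling's formula the density of $\log(X/a)$ at $v$ is at least $c\sqrt a\,e^{-\chi(v)}$, where $\chi(v)=a(e^v-1-v)=\pi(a,ae^v)$. Since $|\chi'|\le C\sqrt a(1+\chi)$, the function $\chi$ changes by $O(1)$ within distance $1/(\sqrt a(1+\chi(v)))$ of $v$. Integrating on either side of $v=\log(y/a)$ gives (A.2).

By Chernoff's bound, the tail that does not contain $a$ has probability at most $e^{-\pi(a,y)}$. Both bounds also apply to Poisson tails, since $\mathbb P_\lambda(Z_1\ge j)=\mathbb P(X\le\lambda)$ when $a=j$.

**Step 2: Rate functions.** For real $k\ge0$, write $a=\alpha+k$, $j=\xi-k$ and $B=\beta+t$. Define
$$G(k,\lambda)=\pi(a,B\lambda),\qquad P(k,\lambda)=\sup_{\theta\ge0}\{\theta j-(e^\theta-1)\lambda\}.$$
The function $P$ is convex and continuously differentiable. It equals $\pi(j,\lambda)$ for $\lambda<j$ and zero otherwise. Next, define
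$$R(k,\lambda)=\pi(\alpha,\beta\lambda)+\pi(k,t\lambda)=J(k)+G(k,\lambda),\qquad J(k)=\alpha\log\frac\alpha\beta+k\log\frac kt-a\log\frac aB.$$
Finally, put
$$I(k)=\min_\lambda(G+P),\qquad g_1(k)=(I(k)-L)^+,\qquad g_\infty(k)=\min_\lambda\{G+(P-L)^+\},$$
and $f_N=J+g_N$ for $N=1,\infty$.

The functions $f_1=\max\{\min_\lambda R,\ \min_\lambda(R+P)-L\}$ and $f_\infty=\min_\lambda\{R+(P-L)^+\}$ are convex. The functions $I$ and $g_\infty$ are non-increasing. To see this, note that their minima are attained with $B\lambda\ge a$. When $k$ increases, replacing $\lambda$ by $\max(\lambda,a/B)$ increases neither $G$ nor $P$.

If $j\le a/B$, then $I=g_1=g_\infty=0$. Otherwise $G+P$ is minimal at $\lambda_1=(a+j)/(B+1)$, and
$$G+P=I+\pi(a+j,(B+1)\lambda)\qquad(\lambda\le j).\tag{A.3}$$
Let $G_1$ and $P_1$ be the values at $\lambda_1$, and let $\delta=j-\lambda_1=B\lambda_1-a$. Put $y=\delta/\lambda_1\in(0,B)$ and $\phi(v)=\pi(v,1)$. Since $\phi(v)\le(v-1)^2$ and $\phi(1+y)/y^2$ is decreasing,
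$$G_1=B\lambda_1\phi(1-y/B)\le\frac{\lambda_1y^2}B\le\eta\,\lambda_1\phi(1+y)=\eta P_1,\qquad\eta=\frac B{\phi(1+B)}.$$
Here $\eta\le3$ because $B\ge1$, and $\eta\le1/6$ if $B\ge e^7$. In particular, $P_1\ge I/4$. Evaluating $g_\infty$ at $\lambda_1$ and distinguishing $P_1\ge L$ from $P_1<L$ gives
$$g_1\le g_\infty\le g_1+\eta L,\qquad g_\infty=g_1\ \text{ if }I\ge4L.\tag{A.4}$$

For integers $1\le k<\xi$, Chernoff's bound with $e^\theta=j/\lambda_1$ gives $h^1_t\le(\lambda_1/j)^j(B\lambda_1/a)^a=e^{-I}$ on $\{S_t=k\}$ whenever $I>0$. For a lower bound on $A_\infty(k)$, restrict $\Lambda$ to exceed the minimizer in $g_\infty$ and apply (A.2) to both $\Lambda$ and $Z_{t+1}$. If $I\le L^2$, then $G\le L^2$ and $P\le L^2+L$ at this minimizer. Thus, for integers $1\le k\le\xi$,
$$A_1(k)\le e^{-g_1(k)},\qquad A_\infty(k)\ge cL^{-4}e^{-g_\infty(k)}\ \text{ if }I(k)\le L^2.\tag{A.5}$$

**Step 3: Terms with $I(k)>L^2$.** Here $P_1\ge2L$. Choose $\lambda_2=(1+v)\lambda_1<j$ with $P(k,\lambda_2)=L$. Convexity of $P$ gives $\delta v\ge P_1-L\ge P_1/2$, and we also have $P_1\ge\delta^2/(2j)$. Hence $jv\ge P_1/2$ and $jv^2\ge P_1/8$. By (A.3),
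$$G(k,\lambda_2)-I+L=(a+j)\big(v-\log(1+v)\big)\ge\tfrac14j\min(v,v^2)\ge I/128.$$

Condition on $S_t=k$. The event $h^\infty_t>1/\rho$ requires $\Lambda>\lambda_2$, which has probability at most $e^{-I+L-I/128}$. Applying (A.2) twice at $\lambda_1$ gives $h^1_t\ge ce^{-I}/(1+I)^2$. For large $L$, the former bound is at most $h^1_t/2$. Consequently,
$$A_\infty(k)\ge\rho\,\mathbb E[h^\infty_t;\,h^\infty_t\le1/\rho\mid S_t=k]\ge\rho h^1_t/2\ge A_1(k)/2.$$

It remains to treat integers $k\ge1$ in the interval $K=\{k\in[0,\xi]:I(k)\le L^2\}=[k_0,\xi]$. If $B\ge e^7$, then (A.4) and (A.5) give $A_1(k)\le CL^4\rho^{1/6}A_\infty(k)$ on $K$, and we are done. Assume from now on that $B<e^7$.

**Step 4: Comparing the exponents.** We show that
$$\min f_\infty\le f_1(k)+\kappa L\qquad\text{for all }k\ge0.\tag{A.6}$$
The function $R+(P-L)^+$ is coercive, so it has a minimizer $(k^*,\lambda^*)$. We have $k^*>0$ because $\partial_kR\to-\infty$ as $k\to0$. At this point there is an $s\in[0,1]$ with $\nabla R+s\nabla P=0$ and $(P-L)^+=s(P-L)$.

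Let $\theta$ attain the supremum defining $P(k^*,\lambda^*)$, and put $u=s\theta$ and $d=s(e^\theta-1)$. Then $(k^*,\lambda^*)$ is a stationary point of the convex function $R+u(\xi-k)-d\lambda$. Therefore
$$\min f_\infty=\min_{k,\lambda}\{R(k,\lambda)+u(\xi-k)-d\lambda\}-sL.\tag{A.7}$$
If $u=0$, then $d=0$ and $\min f_\infty\le0\le f_1$, so (A.6) holds.

If $u>0$, stationarity gives $k^*=t\lambda^*e^u$ and $B-d=(\alpha+k^*)/\lambda^*>e^u$. Lemma 2 therefore applies. Take $\theta=u/s'$ in the definition of $P$, and use the identity $\min_\lambda\{G-y\lambda\}=a\log(1-y/B)$ for $y<B$. For every $k$ this gives
$$s'I(k)\ge uj+s'a\log\Big(1-\frac{e^{u/s'}-1}B\Big)\ge uj+a\log\Big(1-\frac dB\Big)=\min_\lambda\{G+uj-d\lambda\}.$$
With (A.7), we get $f_1(k)\ge J(k)+s'(I(k)-L)\ge\min f_\infty-(s'-s)L$, which proves (A.6).

Let $k^\circ$ minimize $f_\infty$ over $K$. Then
$$f_\infty(k^\circ)\le f_1(k)+\kappa L\qquad\text{for all }k\in K.\tag{A.8}$$
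If $k^*\in K$, this is (A.6). Otherwise let $\hat k$ be the endpoint of $K$ nearest to $k^*$. At that endpoint $I$ equals $0$ or $L^2$, so $f_\infty(\hat k)=f_1(\hat k)$. By convexity, $f_1(\hat k)\le\max\{f_1(k),f_1(k^*)\}$. Since $f_1(k^*)\le f_\infty(k^*)$, inequality (A.8) again follows from (A.6).

**Step 5: Summation.** First consider $1\le k<\xi/(8L)$, which is possible only if $\xi>8L$. Given $S_{t+1}=n\ge\xi$, the variable $S_t$ is binomial with success probability at least $1/2$. By Hoeffding's inequality, $S_t<n/4$ has probability at most $e^{-n/8}\le1/\rho$. These terms of $\sum_kp_kA_1(k)$ therefore sum to at most $\mathbb P(S_{t+1}\ge\xi)\le\mathbb E\min(1,\rho h^\infty_t)$.

For each remaining integer $k\in K$, put
$$\tilde k=(1-1/L)k^\circ+k/L,\qquad k'=\lceil\tilde k\rceil.$$
Then $k'\in K$ and $1\le k'\le\xi\le8Lk$. Convexity, (A.4) and (A.8) give $f_\infty(\tilde k)\le f_1(k)+\kappa L+3$. Since $J'\le\log B<7$ and $g_\infty$ is non-increasing,
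$$f_\infty(k')\le f_1(k)+\kappa L+10.$$

By Stirling's formula, for $k\ge1$ the negative binomial probability $p_k$ lies within absolute constant factors of
$$\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\cdot\frac{e^{-J(k)}}{\sqrt{k(\alpha+k)}}.$$
Combining this with (A.5) and $k'\le8Lk$ yields
$$p_kA_1(k)\le CL^5\rho^\kappa\,p_{k'}A_\infty(k').$$
Each $k'$ arises from at most $L+1$ values of $k$. Summing over $k$ completes the proof. ∎

### A.6. Proof of Theorem 2

Let $F=\{S_2\ge\xi\}$, $h=h^N_1$ and $r=r_N$. Lemma 1(ii), together with the policy that replaces at epoch 1 when $\rho h\ge1$, gives
$$0\le V^N-\mathbb E\min(1,\rho h)\le2\rho\,\mathbb P(Z_1\ge\xi).$$
Since $\alpha=1$, we have $\mathbb P(Z_1\ge\xi)=(1+\beta)^{-2n}$ and $\mathbb P(F)=(1+\beta/2)^{-2n}$. The first is negligible relative to the second, so
$$V^N/\mathbb P(F)=\mathbb E[\min(1/h,\rho)\mid F]+o(1).\tag{A.9}$$

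We determine the limit law of $h$ given $F$. The overshoot $S_2-\xi$ is geometric. Given $S_2$, the increment $Z_1$ is Binomial$(S_2,1/2)$, and independently $\Lambda$ is Gamma$(1+S_2,2+\beta)$. For finite $N$, the other systems' total first-period count $Z'$ is Poisson with mean $(N-1)\Lambda$ given $\Lambda$. The central limit theorem gives
$$\frac1{\sqrt n}\Big(S_2-\xi,\ Z_1-\frac{S_2}2,\ \Lambda-\frac{S_2}2,\ Z'-(N-1)\Lambda\Big)\Rightarrow\Big(\frac Eb,\ \frac{W_1}{\sqrt2},\ \frac{W_2}{\sqrt2}-b,\ \sqrt{N-1}\,W_3\Big).$$
Here $E$ is standard exponential, the $W_i$ are standard normal, and all four are independent.

The predictive law of $Z_2$ given $\mathcal F^N_1$ is negative binomial with mean $\mu=(1+Z_1+Z')/(\beta+N)$ and variance $\mu(1+1/(\beta+N))$. Since $\mu/n\to1$ in probability given $F$, this law is asymptotically normal with variance $rn$. Moreover,
$$\frac{\xi-Z_1-\mu}{\sqrt n}\Rightarrow br-\frac Eb-\frac{rW_1}{\sqrt2}-\frac{(1-1/N)W_2}{\sqrt2}-\frac{\sqrt{N-1}}NW_3,$$
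and the normal part has variance $r$. For $N=\infty$ the same holds with a Poisson predictive law, $\mu=\Lambda$, and no last term.

Hence $h\Rightarrow\bar\Phi(Y)$, where $Y=m+W-E/m$, $m=b\sqrt r$, and $W$ is standard normal and independent of $E$. The density of $Y$ is $me^{my-m^2/2}\bar\Phi(y)$. The integrand in (A.9) is a bounded continuous function of $h$, so
$$\frac{V^N}{\mathbb P(F)}\to\int_{-\infty}^\infty me^{my-m^2/2}\min(1,\rho\bar\Phi(y))\,dy=\rho\,\bar\Phi(x-m),$$
where the equality follows by integration by parts. Applying this to both $1$ and $N$ proves the limit formula.

For $b=x/(\sqrt2+\sqrt r)$, we have $x-b\sqrt2=b\sqrt r$ and $x-b\sqrt r=b\sqrt2$. Because $e^{y^2/2}\bar\Phi(y)$ is decreasing, the limit is at least $e^{(2-r)b^2/2}=e^{\kappa_Nx^2/2}$. Finally, the standard bounds $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ and $x\le\sqrt{2L}$ give $e^{x^2/2}\ge c\rho/\sqrt L$. ∎

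### A.7. Proof of Proposition 4

Replacing whenever the level is positive shows that
$$V^1\le T\big[\mathbb P(1\le Z_1<\xi)+\rho\,\mathbb P(Z_1\ge\xi)\big].$$
With Lemma 1(i), this gives $\Delta\le100/(1+\rho\omega')$, where $\omega'=\mathbb P(Z_1\ge\xi)/\mathbb P(1\le Z_1<\xi)$. For $k\ge1$,
$$\mathbb P(Z_1=k)=\alpha(1-q)^\alpha\,\frac{q^k}k\prod_{i=1}^{k-1}\Big(1+\frac\alpha i\Big).$$
The product increases in $k$. Therefore $\omega'\ge\big(\sum_{k\ge\xi}q^k/k\big)\big/\big(\sum_{k=1}^{\xi-1}q^k/k\big)=\omega$. ∎
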